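# Folding Trajectories for a Short Proof of Accelerated Distributed Example Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper et al. showed that Coordinated Distributed Gradient Balancing (CD-GraB), run for $T$ epochs on $m$ workers with $n$ examples each, converges at rate $\tilde O((mnT)^{-2/3}+T^{-1})$ on smooth objectives and $\tilde O((mnT)^{-2})$ under the Polyak-Łojasiewicz (P.L.) condition. Their argument uses a parallel herding problem, seven lemmas, and an imported bound on every prefix of a signed sum. We prove both theorems, with the same learning rates, constants and success probability, from two short lemmas. The first compares each half of an epoch with a half-size copy of the preceding epoch. The second turns this comparison into one inequality that yields both rates. The signs need only be balanced in mean square, a property we also prove, and the bound on data heterogeneity turns out to be unnecessary.

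## 1 Introduction

The order in which SGD visits its examples affects its convergence rate. Gradient Balancing (GraB) [2] uses the gradients of one epoch to choose the order for the next, and thereby improves on random reshuffling. Cooper et al. [1] extended this idea to workers that cannot exchange examples. They proved that their algorithm, CD-GraB, speeds up linearly in the number of workers.

The algorithm is short: pair up consecutive examples, then send one member of each pair to the front of the next epoch and the other to the back. Its analysis is much longer. It converts iterates into a herding problem on stale gradients, estimates the parameters of that problem, converts back, and sums the resulting recursions separately for each theorem. This leads us to ask:

> *Can the convergence of CD-GraB be read directly from the path of its iterates?*

We show that it can. **Up to small errors, the first half of an epoch retraces the whole previous epoch at half scale, and the second half takes the same steps in reverse order.** We call this *folding*. Using it, we:

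- Replace the herding analysis by a direct comparison of consecutive trajectories (Section 3);
- Derive both convergence theorems of [1] from one inequality, without a heterogeneity assumption (Section 4);
- Prove the balancing guarantee that the argument needs, so that no discrepancy theorem is imported (Appendix C.1).

## 2 Preliminaries and Related Work

We first fix the training setup and the algorithm, both from [1], and then review the existing analyses.

**Distributed training.** Each of $m$ workers holds $n$ examples, where $n$ is even, and $N=mn$. The objective on $\mathbb R^d$ is
$$f=\frac1m\sum_{i=1}^m f^i,\qquad f^i(w)=\frac1n\sum_{j=1}^n f^i(w;j),$$
and it is bounded below. In epoch $t$, worker $i$ follows a permutation $\pi_{t,i}$. The first permutations are arbitrary. Starting from $w_t^0=w_t$, the iterates are
$$w_t^j=w_t^{j-1}-\frac\alpha m\sum_{i=1}^m g_t^{i,j},\qquad g_t^{i,j}=\nabla f^i\big(w_t^{j-1};\pi_{t,i}(j)\big),\qquad j\in[n],\tag{1}$$
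and $w_{t+1}=w_t^n$. We write $F_t=f(w_t)-\inf f$.

### 2.1 CD-GraB: Pairing, signing and reordering

The server receives the differences $v_t^{i,k}=g_t^{i,2k-1}-g_t^{i,2k}$, ordered first by $k\in[n/2]$ and then by $i$. It assigns each a sign $s_t^{i,k}$. The first example of the pair receives this sign and the second receives its opposite. In $\pi_{t+1,i}$, the positive example of pair $k$ takes position $k$, and the negative example takes position $n+1-k$.

**The sign rule.** Signs come from the self-balancing walk of Alweiss et al. [4], restarted in each epoch. List the epoch's differences as $v_1,\dots,v_{N/2}$, and put $R_l=\sum_{l'\le l}s_{l'}v_{l'}$. For a failure probability $\delta\in(0,1)$, the walk chooses $s_l=+1$ with probability
$$\frac12-\frac{\langle R_{l-1},v_l\rangle}{2c\beta_l^2},\qquad c=\frac12+\log\frac{2N}\delta,\tag{2}$$
truncated to $[0,1]$. A zero vector may receive either sign.

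The listing in [1] suppresses the threshold $c$ and the scale $\beta_l$. Our $c$ is the threshold, for $N/2$ vectors, in the corollary of Dwivedi and Mackey [5] that [1] invokes. We allow either of two scales. The constant $\beta_l=\max_{l'}\|v_{l'}\|_2$ normalizes the inputs to the unit ball, as the analysis in [1] presumes. The running maximum $\beta_l=\max_{l'\le l}\|v_{l'}\|_2$, in the spirit of kernel halving [5, 7], can be computed online.

**Earlier analyses.** Harvey and Samadi [3] showed that reordering by signs halves the largest prefix sum of centered vectors, up to a balancing error. This largest prefix sum is the *herding objective*. Lu et al. [2] applied their result to stale gradients, and Cha et al. [8] proved lower bounds matching the resulting P.L. rate.

The closest proofs to ours are those of Cooper et al. [1] and Li et al. [6]. The latter cover single-machine pair balancing within a general framework, which combines a drift bound, a recursion for the largest centered prefix sum, and a general convergence theorem. Carrell et al. [7] choose the signs by kernel halving and exploit low-rank structure in the gradients.

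## 3 Folding: A Direct Comparison of Consecutive Epochs

This section explains what we remove from the earlier argument and what takes its place. Appendix C contains the full proofs.

### 3.1 Costs of the herding route

The herding lemma of [1] takes two inputs: the norm of the sum of all stale gradients, and their largest deviation from the common mean. Estimating the first brings $\|\nabla f(w_t)\|_2$ into the recursion for the within-epoch drift. Four further lemmas then sum the drift and descent inequalities so that these gradient terms can be absorbed. Estimating the second compares different workers, and so requires bounded heterogeneity.

Herding also needs *every* signed prefix to be small. Theorem 1 of [1] quotes such a bound with the constant
$$\tilde A=\sqrt{2\log(4d/\delta)\log(4N/\delta)}.$$
The corollary in [5], however, is stated for the final sum, and a union bound over prefixes would enlarge the constant. We obtain the convergence theorems with this same $\tilde A$ because we never take a maximum over prefixes.

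### 3.2 Our route: half-size copies and one potential

Let $r_t^k=\sum_{k'\le k}\sum_i s_t^{i,k'}v_t^{i,k'}$, and consider the examples used in the first $2k$ steps of epoch $t$. The positive ones contributed some displacement $p$ to (1), and the negative ones some displacement $q$. By definition,
$$p+q=w_t^{2k}-w_t,\qquad p-q=-\frac\alpha m\,r_t^k.\tag{3}$$
These two groups are exactly the examples of the first $k$ and the last $k$ steps of epoch $t+1$. So when $r_t^k$ is small, each end of the new path is close to a half-size copy of the old path.

Two half-size copies have at most half the sum of squares of the original. It is therefore enough to control the signs on average. We call epoch $t$ **balanced** if
$$\frac2n\sum_{k=1}^{n/2}\|r_t^k\|_\infty^2\le\tilde A^2b_t^2,\qquad\text{where } b_t=\max_{i,k}\|v_t^{i,k}\|_2.\tag{4}$$

The second copy is attached to the far end of the new path, which costs the net displacement $\|w_{t+1}-w_t\|_2$. The descent inequality contains a negative multiple of its square, which [1] discards. We keep it, and the drift and descent inequalities then add up to a single inequality that telescopes.

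## 4 Convergence Analysis

We begin with the only probabilistic statement that we need.

**Theorem 1 (Mean-square balancing).** *Fix vectors $v_1,\dots,v_{N/2}\in\mathbb R^d$ and a nonempty set $J\subseteq[N/2]$. With probability at least $1-\delta$, the walk (2) satisfies*
$$\frac1{|J|}\sum_{l\in J}\|R_l\|_\infty^2\le\tilde A^2\max_l\|v_l\|_2^2.$$

We use two of the assumptions of [1], writing $L$ for their $L_{2,\infty}$.

**Assumption 1 (Bounded Gradient Variance).** For some $\sigma>0$ and all $i,j,w$, we have $\|\nabla f^i(w;j)-\nabla f^i(w)\|_2\le\sigma$.

**Assumption 2 (Smoothness).** For some $L>0$ and all $i,j,w,w'$, we have $\|\nabla f^i(w;j)-\nabla f^i(w';j)\|_2\le L\|w-w'\|_\infty$.

Cooper et al. also assume $\|\nabla f^i-\nabla f\|_2\le\varsigma$. **Below, $\varsigma\ge0$ is an arbitrary number.** Choosing their heterogeneity bound gives their theorems, but $\varsigma=0$ is always allowed.

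**Theorem 2.** *Under Assumptions 1 and 2, run CD-GraB with*
$$\alpha=\min\left\{\frac1{16L(2n+\tilde A/m)},\ \left(\frac{4F_1m^2}{42L^2(\varsigma+\sigma)^2\tilde A^2nT+18L^2m^2n^3\sigma^2}\right)^{1/3}\right\}.$$
*With probability at least $1-T\delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|_2^2\le\frac{9\big(F_1L(\varsigma+\sigma)\tilde A\big)^{2/3}}{(mnT)^{2/3}}+\frac{(72F_1L\sigma)^{2/3}+64F_1L\big(2+\tilde A/(mn)\big)}T.$$

The faster rate needs one more assumption.

**Assumption 3 (P.L. Condition).** For some $\mu>0$ and all $w$, we have $\frac12\|\nabla f(w)\|_2^2\ge\mu\,(f(w)-\inf f)$.

**Theorem 3.** *Under Assumptions 1–3, let $W_0$ be the Lambert function and define*
$$C_3=\frac{(F_1+\sigma^2/L)\mu^2}{224L^2(\varsigma+\sigma)^2\tilde A^2},\qquad\tilde W=W_0\big((mnT)^2C_3\big).$$
*Run CD-GraB with $\alpha=2\tilde W/(Tn\mu)$, and suppose that $T\ge32L\big(2+\tilde A/(mn)\big)\tilde W/\mu$. With probability at least $1-T\delta$,*
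$$F_{T+1}\le\frac1{(mnT)^2}\left(\frac{\big(F_1+\min\{L^2\sigma^2,\ \sigma^2/L\}\big)\tilde W}{C_3}+\frac{112L^2(\varsigma+\sigma)^2\tilde A^2\tilde W^2}{\mu^3}\right).$$

In [1], the statement of this bound has $L^2\sigma^2$ and its proof ends with $\sigma^2/L$. The minimum covers both versions. Their condition on $T$ has an additional summand $10$, which we do not need.

## 5 Conclusion and Future Work: Toward Other Sign Rules

Both rates for CD-GraB follow from the identity (3) and one potential inequality. Apart from Theorem 1, the proof is deterministic and uses the signs only through (4). It therefore applies to any sign rule that satisfies (4) with some constant in place of $\tilde A$. The greedy rule used in the experiments of [1] is covered by neither their balancing theorem nor ours. Finding natural conditions under which it is balanced in mean square would extend the guarantees to that implementation.

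## A Glossary

| Symbol | Meaning |
|---|---|
| $h=\alpha n$ | Step size of a whole epoch |
| $\nu=\alpha\tilde A\sigma/m$ | Noise left after balancing |
| $u_t=w_{t+1}-w_t$, $\ U_t=\lVert u_t\rVert_2$ | Net displacement of epoch $t$ and its length |
| $\Delta_t=\big(\frac1n\sum_{j=1}^n\lVert w_t^j-w_t\rVert_\infty^2\big)^{1/2}$ | Root-mean-square drift of epoch $t$ |
| $D_t=\Delta_t+U_t$, $\ D_0=\sqrt2\,h\sigma$ | Size of epoch $t$, with a convention for $t=0$ |
| $S_t=\max_j\lVert w_t^j-w_t^{j-1}\rVert_\infty$ | Longest step of epoch $t$ |

## B Additional Details on Prior Work and Our Contributions

We borrow the following ideas:

- The sum-and-difference identity behind (3) is the one in [3]. See [2, Section 4] for related work of Chobanyan and coauthors.
- Combining epoch-level descent with a contraction across epochs, and controlling staleness by smoothness, is the plan of [1, 2].
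- Mean-square drift is standard in analyses of random reshuffling [9]. Independence from heterogeneity is known for minibatch random reshuffling [11].
- Paying for an error recursion with the negative displacement term is familiar from variance reduction [10].
- The induction that opens Appendix C.1 is the argument of [5] for the walk of [4].

Our contribution is to apply (3) to the iterates from both ends of an epoch, and to observe that it contracts in mean square. This removes the herding objective, the centering, the heterogeneity bound, the uniform prefix bound and the summation lemmas.

## C Proof Results

Appendix C.1 proves the balancing guarantee. It replaces a result that [1] cites, and a reader who grants their Theorem 1 may skip it. The convergence proof occupies Appendices C.2–C.5.

### C.1 Proof of Theorem 1

Let $b=\max_l\|v_l\|_2$, which we may assume is positive, and let $\kappa=c^2/(2c-1)$. Let $G_l$ be the event that (2) needs no truncation in steps $1,\dots,l$. This event is determined by $s_1,\dots,s_{l-1}$. We claim that
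$$\mathbb E\big[\mathbf 1_{G_l}e^{\langle\theta,R_l\rangle}\big]\le e^{\kappa\beta_l^2\|\theta\|_2^2/2}\qquad\text{for all }\theta\in\mathbb R^d.\tag{5}$$
This is trivial for $l=0$, with $\beta_0=0$, and steps with $v_l=0$ preserve it. Otherwise, on $G_l$ the sign $s_l$ has conditional mean $-\langle R_{l-1},v_l\rangle/(c\beta_l^2)$. By Hoeffding's lemma, the left side of (5) is at most
$$e^{\langle\theta,v_l\rangle^2/2}\;\mathbb E\big[\mathbf 1_{G_{l-1}}e^{\langle\theta',R_{l-1}\rangle}\big],\qquad\theta'=\theta-\frac{\langle\theta,v_l\rangle}{c\beta_l^2}v_l.$$
Since $\|v_l\|_2\le\beta_l$, expanding gives $\|\theta'\|_2^2\le\|\theta\|_2^2-\langle\theta,v_l\rangle^2/(\kappa\beta_l^2)$. Induction and $\beta_{l-1}\le\beta_l$ now give (5).

Truncation at step $l$ means $|\langle R_{l-1},v_l\rangle|>c\beta_l^2$. By (5) and Chernoff's bound, $\Pr(G_{l-1}\setminus G_l)\le2e^{-c^2/(2\kappa)}=\delta/N$. Hence $G=G_{N/2}$ fails with probability at most $\delta/2$.

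Now take $\theta=\gamma e_a/(b\sqrt c)$ in (5), where $e_a$ is a coordinate vector, and average over a standard normal $\gamma$. Since $c\ge3/2$, we have $\kappa/c\le3/4$, so
$$\mathbb E\big[\mathbf 1_Ge^{\langle e_a,R_l\rangle^2/(2cb^2)}\big]\le(1-\kappa/c)^{-1/2}\le2.$$
Let $X=|J|^{-1}\sum_{l\in J}\|R_l\|_\infty^2$. Summing over $a\in[d]$ and applying Jensen's inequality to the average over $J$ gives $\mathbb E[\mathbf 1_Ge^{X/(2cb^2)}]\le2d$. By Markov's inequality and $c\le\log(4N/\delta)$,
$$\Pr\big(G\cap\{X>\tilde A^2b^2\}\big)\le2d\,e^{-\tilde A^2/(2c)}\le\delta/2.\qquad\blacksquare$$

### C.2 Notation and observations

We use the notation of Appendix A and record four facts.

**1. All epochs are balanced.** The signs drawn in an epoch affect only later epochs. Given the past, the differences of epoch $t$ are therefore fixed vectors. By Theorem 1 with $J=\{m,2m,\dots,N/2\}$ and a union bound, epochs $1,\dots,T$ are all balanced with probability at least $1-T\delta$. We work on this event from now on.

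**2. The learning rate is small.** Both theorems have $\alpha\le1/(16L(2n+\tilde A/m))$. In Theorem 3, this is the condition on $T$. Equivalently,
$$hL+\frac{\alpha\tilde AL}{2m}\le\frac1{32}.\tag{6}$$
We assume $\alpha>0$, which excludes only the trivial case $F_1=0$ of Theorem 2.

**3. An epoch approximates a gradient step.** Each example is used once per epoch. So, for every $w$, Assumption 2 gives
$$\Big\|\nabla f(w)+\frac{u_t}h\Big\|_2\le\frac Ln\sum_{j=0}^{n-1}\|w-w_t^j\|_\infty.\tag{7}$$

**4. Single steps are short.** By Assumption 1, the averaged gradient in step $j$ is within $\sigma$ of $\nabla f(w_t^{j-1})$. By (7), the latter has norm at most $U_t/h+LnS_t$. Thus $S_t\le\alpha\sigma+U_t/n+hLS_t$, and (6) gives
$$S_t\le\tfrac{32}{31}\,(\alpha\sigma+U_t/n).\tag{8}$$

### C.3 Folding contracts the drift

**Lemma 1.** *For every $t\in[T]$, we have $\Delta_t\le\frac34D_{t-1}+1.05\,(U_t+\nu)$.*

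*Proof.* For $t=1$, (8) gives $\Delta_1\le nS_1\le\frac{32}{31}(h\sigma+U_1)$, which suffices.

For $t\ge2$, write $x_j=w_{t-1}^j-w_{t-1}$, $\ y_j=w_t^j-w_t$ and $r_k=r_{t-1}^k$. Fix $0\le k\le n/2$. In epoch $t-1$, the positive and negative examples of the first $k$ pairs on all workers contributed displacements $p$ and $q$. By (3),
$$\|p\|_\infty,\ \|q\|_\infty\le\tfrac12\|x_{2k}\|_\infty+\tfrac\alpha{2m}\|r_k\|_\infty.$$
In epoch $t$, the same two groups contribute $y_k$ and $y_n-y_{n-k}$.

If an example is evaluated at $w_{t-1}^a$ and then at $w_t^{a'}$, its gradient changes by at most $L(\|x_a\|_\infty+U_{t-1}+\|y_{a'}\|_\infty)$. On each worker, a group contains at most $n/2$ examples, with distinct indices $a$ and distinct indices $a'$. By Cauchy–Schwarz, their changes sum to at most $nL(D_{t-1}+\Delta_t)/\sqrt2$. Therefore
$$\|y_k-p\|_\infty,\ \|y_n-y_{n-k}-q\|_\infty\le E:=\frac{hL}{\sqrt2}(D_{t-1}+\Delta_t).$$
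Since $\|y_n\|_\infty\le U_t$, every $j\in[n]$ satisfies
$$\|y_j\|_\infty\le U_t+E+\tfrac12\|x_{2k}\|_\infty+\tfrac\alpha{2m}\|r_k\|_\infty,\qquad k=\min\{j,n-j\}.$$
Take root mean squares over $j$. Each $k$ occurs at most twice and $x_0=r_0=0$, so Minkowski's inequality and (4) give
$$\Delta_t\le U_t+E+\frac{\Delta_{t-1}}{\sqrt2}+\frac{\alpha\tilde A}{2m}\,b_{t-1}.\tag{9}$$

The two gradients of a pair come from *the same worker*, one step apart. Using (8), $n\ge2$ and $\alpha L\le1/64$, we get
$$b_{t-1}\le2\sigma+LS_{t-1}\le2.02\,\sigma+LD_{t-1}/\sqrt2.$$
Substitute this in (9), and use (6) and $32\sqrt2>45$:
$$\Delta_t\le U_t+1.01\,\nu+\frac{33D_{t-1}+\Delta_t}{45}.$$
Solving for $\Delta_t$ proves the lemma. $\blacksquare$

### C.4 One inequality for both rates

**Lemma 2.** *Let $P_t=\frac32hL^2D_{t-1}^2$, so that $P_1=3h^3L^2\sigma^2$. For every $t\in[T]$,*
$$F_{t+1}+P_{t+1}\le F_t+\tfrac{59}{60}P_t-\tfrac h2\|\nabla f(w_t)\|_2^2+\tfrac{21}2hL^2\nu^2.$$

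*Proof.* Assumption 2 makes $\nabla f$ $L$-Lipschitz in the Euclidean norm. Hence
$$\begin{aligned}F_{t+1}&\le F_t+\langle\nabla f(w_t),u_t\rangle+\tfrac L2U_t^2\\&=F_t-\tfrac h2\|\nabla f(w_t)\|_2^2+\tfrac h2\big\|\nabla f(w_t)+\tfrac{u_t}h\big\|_2^2-\tfrac{1-hL}{2h}U_t^2\\&\le F_t-\tfrac h2\|\nabla f(w_t)\|_2^2+\tfrac{hL^2}2\big(D_t^2-992\,U_t^2\big).\end{aligned}\tag{10}$$
The last line uses (7) at $w=w_t$, where its right side is at most $L\Delta_t\le LD_t$, together with $(1-hL)/(hL)^2\ge31\cdot32=992$.

Lemma 1 gives $D_t\le0.75\,D_{t-1}+2.05\,U_t+1.05\,\nu$. Since
$$\frac{0.75^2}{2.95}+\frac{2.05^2}{992}+\frac{1.05^2}{21}<0.191+0.005+0.053<\frac14,$$
Cauchy–Schwarz yields
$$4D_t^2-992\,U_t^2\le2.95\,D_{t-1}^2+21\nu^2.$$
Add $P_{t+1}=\frac{hL^2}2\cdot3D_t^2$ to both sides of (10) and apply this bound. As $2.95/3=59/60$, the lemma follows. $\blacksquare$

### C.5 Proof of Theorems 2 and 3

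*Proof of Theorem 2.* Summing Lemma 2 over $t\in[T]$ gives
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|_2^2\le\frac{2(F_1+P_1)}{hT}+21L^2\nu^2\le\frac{2F_1}{\alpha nT}+\frac{\Gamma\alpha^2}2,$$
where $\Gamma=42L^2(\varsigma+\sigma)^2\tilde A^2/m^2+18L^2n^2\sigma^2/T$.

The prescribed learning rate is $\min\{\alpha_0,\alpha_1\}$, with $\alpha_0^{-1}=16L(2n+\tilde A/m)$ and $\alpha_1^3=4F_1/(nT\Gamma)$. Since $\alpha^{-1}\le\alpha_0^{-1}+\alpha_1^{-1}$ and $\alpha\le\alpha_1$, the right side is at most
$$\frac{32F_1L\big(2+\tilde A/(mn)\big)}T+\Big(\frac{4F_1}{nT}\Big)^{2/3}\Gamma^{1/3}.$$
The cube root is subadditive, so the last term is at most
$$\frac{672^{1/3}\big(F_1L(\varsigma+\sigma)\tilde A\big)^{2/3}}{(mnT)^{2/3}}+\frac{288^{1/3}(F_1L\sigma)^{2/3}}T.$$
Finally, $672<9^3$ and $288<72^2$. $\blacksquare$

*Proof of Theorem 3.* We may assume that $f$ is not constant. Smoothness gives $\|\nabla f\|_2^2\le2L(f-\inf f)$, so $\mu\le L$ and $h\mu/2\le1/64$. Lemma 2 and Assumption 3 then imply
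$$F_{t+1}+P_{t+1}\le\big(1-\tfrac{h\mu}2\big)(F_t+P_t)+\tfrac{21}2hL^2\nu^2.$$
Iterating, with $h\mu T/2=\tilde W$, we obtain
$$F_{T+1}\le(F_1+P_1)e^{-\tilde W}+\frac{21L^2\nu^2}\mu\le(F_1+P_1)e^{-\tilde W}+84Q,\qquad Q=\frac{L^2(\varsigma+\sigma)^2\tilde A^2\tilde W^2}{(mnT)^2\mu^3}.$$
By the definition of $W_0$, we have $e^{-\tilde W}=\tilde W/((mnT)^2C_3)$. Also $P_1=3(hL)^3\sigma^2/L\le\sigma^2/L$. This proves the bound with $\sigma^2/L$ in place of the minimum, and hence the theorem when $L\ge1$.

If $L<1$, we drop $F_1$ from the numerator of $C_3$ to get $h\sigma^2e^{-\tilde W}\le448LQ/T\le448Q$. Then
$$P_1e^{-\tilde W}=3(hL)^2\,h\sigma^2e^{-\tilde W}\le2Q,$$
so $F_{T+1}\le F_1e^{-\tilde W}+86Q$. This again implies the stated bound. $\blacksquare$
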